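# The Price of Equivariance for the Hyperbolic Fréchet Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic neural networks average their features either with a closed-form pseudo-mean, which reads the data once, or with an iterative Fréchet mean solver, which reads it many times. Both see the data only through weighted averages, and both commute with isometries. In this paper, we determine how accurate any method with these two properties can be. For data within distance $R$ of the starting point in $\mathbb H^n$, the optimal worst-case error of $T\le n-2$ passes, with $m$ averages in each, is

$$\Big(R-\Big(\tfrac1{n-2}+\tfrac1{n-3}+\dots+\tfrac1{n-1-T}\Big)\log m\Big)_+\pm O_n(\log R).$$

Thus $n-2$ passes need width exponential in $R$, while $n-1$ passes need only polynomial width. Without exact equivariance, a single pass of polynomial width suffices. We give two applications. First, every equivariant pseudo-mean of subexponential width can miss the optimal Fréchet variance by an exponential factor. Second, when $R\le n$, the solver of Lou et al. (2020) reaches error $R/2$ in a number of passes that is optimal up to a logarithmic factor, even among equivariant solvers of width $e^n$.

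## 1. Introduction

Aggregation and normalization layers on hyperbolic space need a mean. Lou et al. (2020) made the Fréchet mean usable for this purpose by giving its derivative and a fast iterative solver. They also observed experimentally that the cheaper alternatives, tangent space aggregation and the Einstein midpoint, distort the geometry. Several later architectures nevertheless returned to closed forms to avoid the cost of iterating (van Spengler et al., 2023; Bdeir et al., 2024).

It is natural to look for something in between. The Einstein midpoint computes $n+1$ weighted averages once, and the solver of Lou et al. computes $n+1$ weighted averages per iteration. Could a richer set of averages, perhaps learned, give an accurate mean in one pass or a few? Our contributions are the following:

- We prove a lower bound for all equivariant solvers that read the data through weighted averages of continuous features.
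- In every fixed dimension $n\ge3$, we construct solvers that match it up to an additive $O(\log R)$, for every width and every $T\le n-2$.
- We show that dropping exact equivariance reduces the width of a one-pass solver from exponential to polynomial.
- We deduce limits on how far pseudo-means and the solver of Lou et al. can be improved.

**Table 1.** Width for worst-case error $R/2$ when $R$ is large. The harmonic sum $h_T$ is defined in (4), and $C$ depends only on $n$.

| Solver | Passes | Width |
|---|---|---|
| Best equivariant | $1$ | $e^{(n-2)R/2}R^{\pm C}$ |
| Best equivariant | $T\le n-2$ | $e^{R/(2h_T)}R^{\pm C}$ |
| Best equivariant | $n-1$ | at most $R^C$ |
| Lou et al. (equivariant) | $\lceil 3R\rceil$ | $n+1$ |
| Unconstrained | $1$ | $O(nR)$ |

## 2. Related Work

**Means in Hyperbolic Space.** Closed-form substitutes for the Fréchet mean include the Einstein midpoint (Gulcehre et al., 2019), the equivalent Lorentzian centroid (Law et al., 2019), and tangent space aggregation (Chami et al., 2019). Galperin (1993) characterizes the centroid axiomatically when a system is summarized by one point and one mass. We allow summaries of any size and ask how accurate they can be.

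**Oracle Lower Bounds.** Building on Hamilton and Moitra (2021), Criscitiello and Boumal (2022) prove that smooth strongly geodesically convex minimization needs $\Omega(R/\log R)$ exact first-order queries. Han (2026) extends this to derivatives of any fixed order. Criscitiello (2026) and Wu et al. (2026) obtain tight bounds for Lipschitz objectives. These results do not assume equivariance, but they concern larger classes than Fréchet objectives and restrict the algorithm to derivatives. Our bound holds for actual Fréchet means and allows exponentially many arbitrary averages per pass.

**Pooling and Symmetry.** A one-pass solver is a Deep Sets model (Zaheer et al., 2017). Width lower bounds for such models are known for other targets (Wagstaff et al., 2019; Zweig and Bruna, 2022). Tahmasebi and Weber (2025) separate exact from approximate symmetry exponentially, measuring the number of group elements in an averaging scheme.

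We use Curie's principle, that an equivariant map preserves the symmetries of its input (Kaba and Ravanbakhsh, 2023). Cen et al. (2024) apply it to low-degree features of symmetric graphs. Our reduction to invariant feature spaces is analogous to the classification of location families with finite-dimensional sufficient statistics (Ferguson, 1962). Revealing one coordinate per step follows the pattern of Nesterov's (2004) lower bounds.

## 3. Background

In this section, we fix notation and define the solvers under study.

### 3.1 Hyperbolic Geometry Background

We use the hyperboloid model of $\mathbb H^n$, with $n\ge3$ and curvature $-1$. Other curvatures follow by rescaling. See Bridson and Haefliger (1999) for projections and circumcenters.

**Balls and subspaces:** Let $B$ be the closed ball of radius $R\ge2$ about $o=(1,0,\dots,0)$. The isometries fixing $o$ form the group $O(n)$, acting on the spatial coordinates $(x_1,\dots,x_n)$. Hyperbolic distance is at most the Euclidean distance between spatial coordinates.

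Let $G_j\cong O(n-j)$ act on the last $n-j$ coordinates. Its fixed set is a totally geodesic subspace $F_j$. The function $d(\cdot,F_j)$ is convex, and $\sinh d(x,F_j)=\|(x_{j+1},\dots,x_n)\|$.

**Fréchet mean:** A *dataset* is a finitely supported probability measure $P$ on $B$. Its Fréchet mean $\mu(P)\in B$ minimizes $f_P(y)=\int d(x,y)^2\,dP(x)$. We have $\nabla f_P(y)=-2\int\log_yx\,dP(x)$, and on $B$ the Hessian has eigenvalues in $[2,2+4R]$. Strong convexity gives

$$\langle\nabla f_P(y),\log_y\mu\rangle\le-2d(y,\mu)^2,\qquad d(y,\mu)\le\tfrac12\|\nabla f_P(y)\|.\tag{1}$$

### 3.2 Spherical Harmonics Background

The following facts are standard (Atkinson and Han, 2012). Let $\sigma$ be the uniform probability measure on $S^{q-1}$, where $q\ge2$. The space $\mathcal H_\lambda$ of harmonics of degree $\lambda$ has dimension $D_\lambda$, with

$$\tbinom{\lambda+q-2}{q-2}\le D_\lambda\le\min\Big\{2\tbinom{\lambda+q-2}{q-2},\,q^\lambda\Big\}.$$

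The Laplacian acts on $\mathcal H_\lambda$ by $-\lambda(\lambda+q-2)$. The orthogonal projection onto $\mathcal H_\lambda$ has kernel $D_\lambda Z_\lambda(u\cdot v)$, where $Z_\lambda$ is a polynomial of degree $\lambda$ with $|Z_\lambda|\le1$ on $[-1,1]$. Every finite-dimensional $O(q)$-invariant space of continuous functions is a sum of some of the $\mathcal H_\lambda$.

We also use Bernstein's inequality: $\|p'\|_\infty\le k\|p\|_\infty$ for trigonometric polynomials of degree at most $k$.

### 3.3 Pooling Solvers

**Passes and width:** A *$T$-pass solver of width $m$* has state sets $S_0=\{s_0\},S_1,\dots,S_T=\mathbb H^n$. It computes

$$s_j=U_j(s_{j-1},P)=\rho_j\Big(s_{j-1},\int\phi_j(s_{j-1},x)\,dP(x)\Big)\tag{2}$$

and outputs $s_T$. Each feature map $\phi_j(s,\cdot):B\to\mathbb R^m$ is continuous. The state sets and the maps $\rho_j$ are arbitrary, so memory and computation are unrestricted.

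**Equivariance:** The solver is *equivariant* if $O(n)$ acts on each $S_j$, in the usual way on $S_T$, and

$$U_j(gs,gP)=gU_j(s,P)\qquad\text{for all }g\in O(n).\tag{3}$$

The features need not obey any transformation law. For $T=1$, condition (3) says only that rotating the data rotates the answer.

**Examples:** The pseudo-means of Section 2 are equivariant one-pass solvers of width at most $n+1$. Karcher flow, Riemannian gradient descent with or without momentum, and the solver of Lou et al. are equivariant with the same width, taking $o$ as their starting point. Coordinate-free methods that use derivatives of $f_P$ up to order $p$ have width $\binom{n+p}{p}$.

We write $E(T,m)$ for the infimum of $\sup_Pd(s_T,\mu(P))$ over equivariant $T$-pass solvers of width $m$. The constant output $o$ shows that $E(T,m)\le R$. For $1\le T\le n-2$, put

$$h_T=\sum_{j=1}^T\frac1{n-1-j}.\tag{4}$$

Two measures *agree on* a function space if they give each of its members the same integral.

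## 4. A Lower Bound for Equivariant Solvers

The lower bound holds even when almost all of the weight sits at one point.

**Theorem 4.1.** *Let $1\le T\le n-2$, $m\ge1$ and $0<\delta<1$. For every equivariant $T$-pass solver of width $m$, there is a dataset of at most $mT+3$ points, including $o$, that gives weight at least $1-\delta$ to a point $x^*$ and on which*

$$d(s_T,x^*)\ge R-h_T\log m-T\log(8n^3/\delta).$$

*Consequently,*

$$E(T,m)\ge R-h_T\log m-T\log(16n^3R)-1.\tag{5}$$

*Proof.* See Appendix A. ∎

The idea is as follows. A state fixed by $O(q)$ can in effect only use an $O(q)$-invariant feature space. On each orbit, such a space consists of polynomials of degree at most $nm^{1/(q-2)}$. We add light points that make the data look $O(q-1)$-invariant to all these polynomials. Each pass then learns only one new direction, to angular accuracy about $m^{-1/(q-2)}$. That accuracy is worth a hyperbolic distance of $(\log m)/(q-2)$.

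**Remark.** Splitting the points other than $o$ into lighter copies changes no average. We may therefore make $o$ both the first and the heaviest data point, so the theorem also covers initialization at either of these, as proposed by Lou et al.

## 5. Optimal Solvers

### 5.1 Matching the Lower Bound

Our solver builds an orthonormal frame, one vector per pass. For a nonempty closed convex set $X\subseteq B$, let $\mu_X(P)$ minimize $f_P$ over $X$.

> **Algorithm 1: Frame-building solver**
>
> **Inputs:** Dataset $P$, tolerance $\varepsilon\le1/2$, radii $\tau_3,\dots,\tau_n\in[1,R]$ and $\tau_2=R$.
>
> **Algorithm:** Start with the empty frame. In each pass:
>
> 1. Let $F$ be the totally geodesic subspace through $o$ spanned by the frame. Let $q=n-\dim F$ and $X=\{y\in B:d(y,F)\le\tau_q\}$.
> 2. Average a basis of the space $V$ of Lemma B.3, with $\eta=\varepsilon^2/2$, in orthonormal coordinates that extend the frame.
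> 3. Let $\hat y$ be the circumcenter of $\{\mu_X(P'):P'\text{ agrees with }P\text{ on }V\}$.
> 4. If $\hat y\notin F$ and $q>2$, extend the frame by applying Gram–Schmidt to the spatial part of $\hat y$.
>
> Return the last $\hat y$.

**Theorem 5.1.** *There is a constant $C$, depending only on $n$, such that for all $R\ge2$, $m\ge1$ and $1\le T\le n-2$,*

$$\big|E(T,m)-(R-h_T\log m)_+\big|\le C\log R.$$

*Moreover, $E(n-1,m)\le\varepsilon$ whenever $0<\varepsilon\le1/2$ and $m\ge(R/\varepsilon)^C$.*

*Proof.* The lower bound is (5). Appendix B.3 proves the upper bounds. ∎

Using all harmonics up to degree $k$ would cost about $k^{q-1}$ features and give the wrong constant. We reach $k^{q-2}$ by keeping only a small random sample of the degrees.

### 5.2 Dropping Exact Equivariance

**Theorem 5.2.** *For $0<\varepsilon\le R$, there is a one-pass solver with error at most $\varepsilon$ on every dataset and width*

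$$O\big(n(R/\varepsilon)^4(R+\log(R/\varepsilon))\big).$$

*There is also an equivariant solver with error at most $\varepsilon$ that uses $2n+2$ passes and width polynomial in $n$, $R$ and $1/\varepsilon$.*

*Proof.* See Appendix B.1. ∎

The one-pass solver is equivariant up to $2\varepsilon$, because $\mu$ is equivariant. The exponential cost in Theorem 5.1 therefore comes from demanding exact symmetry.

## 6. Case Studies

### 6.1 Pseudo-means

The distortion that Lou et al. measured for two pseudo-means is unavoidable for all of them.

**Corollary 6.1.** *Let $A(P)=\rho(\int\phi\,dP)$ commute with rotations about $o$, where $\phi:B\to\mathbb R^m$ is continuous. If $A$ has worst-case error at most $R/2$, then*

$$m\ge\Big(\frac{e^{R/2}}{44\,n^3R}\Big)^{n-2}.$$

*For every $m$, some dataset satisfies*

$$f_P(A(P))\ge\frac{e^{R-1}}{64\,n^3R^2\,m^{1/(n-2)}}\;f_P(\mu(P)).$$

*Proof.* The first claim is (5) with $T=1$. For the second, let $\delta=8n^3m^{1/(n-2)}e^{1-R}$, so that the claimed factor is $1/(8\delta R^2)$. If $\delta>1/2$, this factor is below $1$ and there is nothing to prove. Otherwise Theorem 4.1 gives $d(A(P),x^*)\ge1$. Hence $f_P(A(P))\ge1/2$, while $f_P(\mu)\le f_P(x^*)\le4\delta R^2$. ∎

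### 6.2 The Solver of Lou et al.

In the hyperboloid model, this solver starts from $y_0=o$ and iterates $y_{k+1}=\Phi(y_k)$. Here $\Phi(y)$ is the rescaling onto $\mathbb H^n$ of

$$\int\frac{d(x,y)}{\sinh d(x,y)}\,x\,dP(x).$$

Lou et al. do not give a convergence rate, so we supply one for the comparison.

**Theorem 6.2.** *The iteration satisfies $d(y_T,\mu)\le Re^{-T/(3R)}$. Conversely, every equivariant solver of width $m\le e^n$ with worst-case error at most $R/2$ uses*

$$T\ge\min\Big\{\frac n2-1,\ \frac{R}{6+2\log(16n^3R)}\Big\}$$

*passes.*

*Proof.* The rate is proved in Appendix C. If $T\le n/2-1$, then $h_T\le2T/n$. So (5) gives $R/2\ge R-T(3+\log(16n^3R))$. ∎

For $R\le n$, raising the width from $n+1$ to $e^n$ thus saves at most a factor $O(\log n)$ over the $\lceil3R\rceil$ passes that suffice for this solver.

## 7. Conclusion and Future Work

We have determined the tradeoff between passes, width and worst-case error for equivariant computation of the hyperbolic Fréchet mean, up to an additive $O_n(\log R)$.

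The results have three limitations. The lower bounds are informative only for widely spread data, and the hard datasets have exactly symmetric low-order moments. The model excludes random sampling of data points and pairwise interactions between them. The upper bounds count averages and do not control the cost or smoothness of decoding.

Future work could make those decoders efficient. It also remains open whether the bound for $T\ge2$ survives when only the final output is required to be equivariant.

## A. Proof of the Lower Bound

The update (2) makes sense for every Borel probability measure on $B$. By Carathéodory's theorem, such a measure agrees on any $k$ given continuous functions with a dataset of at most $k+1$ points. Applying this to $\phi_j(s,\cdot)$ and $\phi_j(gs,g\,\cdot)$ together shows that (3) also holds for Borel measures. We work with Borel measures until the last step.

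### A.1 Equivariance Forces Invariant Features

**Lemma A.1.** *Let $U(P)=\rho(\int\phi\,dP)$, with $\phi:B\to\mathbb R^m$ continuous. Suppose $U(gP)=gU(P)$ for all $g$ in a subgroup $\Gamma$ of $O(n)$. Then there is a $\Gamma$-invariant space $V\subset C(B)$, containing the constants and of dimension at most $m+1$, such that $U(P)=U(P')$ whenever $P$ and $P'$ have full support and agree on $V$.*

*Proof.* Call a finite-dimensional space $W\subset C(B)$ that contains the constants *sufficient* if $U(P)=U(P')$ for all full-support $P,P'$ that agree on $W$.

(1) **Rotated feature spaces are sufficient:** Let $V_0$ be spanned by $1$ and the coordinates of $\phi$, and let $g\in\Gamma$. If $P$ and $P'$ agree on $V_0\circ g$, then $gP$ and $gP'$ agree on $V_0$. Hence $gU(P)=gU(P')$, and so $U(P)=U(P')$.

(2) **Intersections are sufficient:** Let $W$ and $W'$ be sufficient. Let $\mathcal M$ be the convex set of functionals on $W+W'$ given by full-support probability measures.

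This set is relatively open in the hyperplane $\{L:L(1)=1\}$. Indeed, if $P$ has full support, the $L^2(P)$ inner product on $W+W'$ is nondegenerate. The measures $(1+\xi)P$, with $\xi\in W+W'$ small and $\int\xi\,dP=0$, therefore realize all nearby functionals in the hyperplane.

Suppose $L,L'\in\mathcal M$ coincide on $W\cap W'$. Then $L'-L=A+A'$, where $A$ annihilates $W$ and $A'$ annihilates $W'$. Travel from $L$ to $L'$ by alternating steps $A/N$ and $A'/N$. The segment $[L,L']$ is a compact subset of $\mathcal M$, so for large $N$ every corner of this path lies in $\mathcal M$. Measures realizing consecutive corners agree on $W$ or on $W'$, so $U$ never changes. Thus $W\cap W'$ is sufficient.

(3) **Conclusion:** The space $V=\bigcap_{g\in\Gamma}V_0\circ g$ is $\Gamma$-invariant. Since $V_0$ is finite-dimensional, $V$ equals a finite subintersection and is therefore sufficient. ∎

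### A.2 Hiding an Asymmetry

**Lemma A.2.** *Let $q\ge3$, $k\ge1$, $0<\eta\le1$ and $0<\theta\le\eta/(4qk)$. Let $G\cong O(q-1)$ be the stabilizer of a pole $e\in S^{q-1}$. Let $Q$ be a probability measure on the parallel at angle $\theta$ from $e$. Then there is a probability measure $\nu$ on $S^{q-1}$ such that $Q+\eta\nu$ agrees with its own $G$-average on polynomials of degree at most $k$. If $Q$ is invariant under a closed subgroup of $G$, then $\nu$ can be chosen invariant under it too.*

*Proof.* Let $W$ be the space of polynomial functions on the sphere of degree at most $k$ whose $G$-average vanishes. It suffices to make $Q+\eta\nu$ annihilate $W$.

(1) **Members of $W$ are small near the pole:** Let $p\in W$ and $M=\max p\ge0$. For $t\in\mathbb R$ and unit vectors $v\perp e$, write $p(t,v)=p(e\cos t+v\sin t)$. For each $t$, this function of $v$ has mean zero and is at most $M$. Hence $\int|p(t,v)|\,d\sigma(v)\le2M$.

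Decompose $p(t,\cdot)=\sum_{l=1}^kp_l(t,\cdot)$ into harmonics on $S^{q-2}$. The bound on the projection kernel gives $|p_l|\le2Mq^l$.

For fixed $v$, the function $p_l(\cdot,v)$ is a trigonometric polynomial of degree at most $k$. It is divisible by $\sin^lt$, because monomials of degree below $l$ in $v$ are orthogonal to $\mathcal H_l$. Taylor's theorem and $l$ applications of Bernstein's inequality now give

$$|p(\theta,v)|\le2M\sum_{l\ge1}\frac{(qk\theta)^l}{l!}\le4qk\theta M\le\eta M.$$

(2) **Duality:** The functionals on $W$ given by probability measures on the sphere form a compact convex set, with support function $p\mapsto\max p$. By step (1), the functional $p\mapsto-\eta^{-1}\int p\,dQ$ is dominated by this support function. By the separation theorem, it is given by a probability measure $\nu$.

If a closed subgroup of $G$ preserves $Q$, averaging $\nu$ over that subgroup keeps $Q+\eta\nu$ in the annihilator of $W$. ∎

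### A.3 Proof of Theorem 4.1

(1) **The heavy point:** Put $\eta=\delta/n$ and $t_0=1$. For $1\le j\le T$, put

$$k_j=\lfloor nm^{1/(n-1-j)}\rfloor,\qquad\theta_j=\frac{\eta}{4nk_j},\qquad t_j=t_{j-1}\sin\theta_j.$$

Note that $k_1\le\dots\le k_T$. Let $x^*$ have spatial coordinates

$$\sinh R\cdot(t_0\cos\theta_1,\ \dots,\ t_{T-1}\cos\theta_T,\ t_T,\ 0,\dots,0).$$

Then $d(o,x^*)=R$, and $G_{T+1}$ fixes $x^*$. Let $\Sigma_j=G_jx^*$. The orbit $\Sigma_{j-1}$ is a sphere in the last $n-j+1\ge3$ coordinates. Its parallel at angle $\theta_j$ from the $j$-th axis is $\Sigma_j$.

(2) **The light points:** For $j=T+1,\dots,1$, we construct probability measures $P_j$ and $Q_j$ on $\Sigma_{j-1}$, with $Q_j$ invariant under $G_j$. Start with $P_{T+1}=Q_{T+1}$ equal to the point mass at $x^*$.

Given $Q_{j+1}$, apply Lemma A.2 on $\Sigma_{j-1}$ with degree $k_j$. It gives a $G_{j+1}$-invariant measure $\nu_j$. Set

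$$P_j=\frac{P_{j+1}+\eta\nu_j}{1+\eta},\qquad Q_j=G_j\text{-average of }\frac{Q_{j+1}+\eta\nu_j}{1+\eta}.$$

By downward induction and the monotonicity of the degrees, $P_j$ and $Q_j$ agree on polynomials of degree at most $k_j$ in the spatial coordinates.

Finally, let $\nu_0$ be the equal mixture of the point mass at $o$ and normalized volume on $B$. Put $P=(P_1+\eta\nu_0)/(1+\eta)$. For each $1\le j\le T+1$,

$$P=(1+\eta)^{-j}P_j+\sum_{i<j}\eta(1+\eta)^{-i-1}\nu_i.\tag{6}$$

The sum over $i<j$ is $G_j$-invariant and has full support. The weight of $x^*$ is at least $(1+\eta)^{-T-1}\ge1-\delta$.

(3) **The state $s_j$ is fixed by $G_j$:** Run the solver on $P$. The claim holds for $j=0$, so assume it for $j-1$. Then $U_j(s_{j-1},\cdot)$ is $G_{j-1}$-equivariant. Let $V$ be the space given by Lemma A.1.

With $q=n-j+1$, the restriction of $V$ to $\Sigma_{j-1}$ is a sum of spaces $\mathcal H_\lambda$ that includes the constants. Every degree $\lambda\ge1$ that occurs satisfies $(\lambda/n)^{q-2}\le D_\lambda\le m$, so $\lambda\le k_j$. Hence $P_j$ and $Q_j$ agree on $V$.

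Replacing $P_j$ by $Q_j$ in (6) therefore leaves $U_j(s_{j-1},\cdot)$ unchanged. The resulting measure and the state $s_{j-1}$ are both fixed by $G_j$. By equivariance, so is $s_j$.

(4) **The output is far from $x^*$:** We have shown that $s_T\in F_T$. Thus

$$d(s_T,x^*)\ge\operatorname{arsinh}(t_T\sinh R)\ge R+\log t_T.$$

The claimed bound follows from $\sin\theta_j\ge\theta_j/2\ge\delta/(8n^3m^{1/(n-1-j)})$.

(5) **Passing to a finite dataset:** Keep the atoms at $x^*$ and $o$. By Carathéodory's theorem, replace the rest of $P$ by at most $mT+1$ atoms with the same total mass and the same integrals of the $mT$ features used in this run. The run does not change.

By (1), the resulting dataset has $d(x^*,\mu)\le2R\delta$. Taking $\delta=1/(2R)$ gives inequality (5). ∎

## B. Proofs of the Upper Bounds

### B.1 Sketching the Squared Distance

We use two published results.

- There is a map $\Psi$ from $\mathbb H^n$ into a real Hilbert space with $d(x,y)=\|\Psi(x)-\Psi(y)\|^2$ (Faraut and Harzallah, 1974).
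- Given $N$ vectors of norm at most $M$ and $0<\eta\le M^2$, some linear map into $O(M^4\eta^{-2}\log(2N))$ dimensions changes each of their inner products by at most $\eta$. This is the inner-product form of the lemma of Johnson and Lindenstrauss (1984).

**Lemma B.1.** *On the ball of radius $2R$ about $o$, there are continuous Hilbert-valued maps $a$ and $b$, of norm at most $9R$, with $\langle a(x),b(y)\rangle=d(x,y)^2$. If $x$ and $y$ are both at distance $r$ from $o$, then*

$$\langle a(x),a(y)\rangle=\langle b(x),b(y)\rangle=(c_r-d(x,y))^2,\qquad c_r=r^2/R+R+2r.$$

*Proof.* Take $\Psi(o)=0$, so that $\|\Psi(x)\|^2=r_x:=d(o,x)$. Let

$$a_0(x)=\big(r_x/\sqrt R,\ \sqrt R,\ \sqrt2\,\Psi(x)\big),\qquad b_0(y)=\big(\sqrt R,\ r_y/\sqrt R,\ -\sqrt2\,\Psi(y)\big).$$

Then $\langle a_0(x),b_0(y)\rangle=d(x,y)$. When $r_x=r_y=r$, both $\langle a_0(x),a_0(y)\rangle$ and $\langle b_0(x),b_0(y)\rangle$ equal $c_r-d(x,y)$. Set $a=a_0\otimes a_0$ and $b=b_0\otimes b_0$. ∎

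We say that $V\subset C(B)$ *$\eta$-resolves* $X\subseteq B$ if, for every $y\in X$, the function $d(\cdot,y)^2$ is within uniform distance $\eta$ of a member of $V$.

**Lemma B.2.** *Suppose $V$ $\eta$-resolves a nonempty closed convex set $X$. Then the circumcenter of $\{\mu_X(P'):P'\text{ agrees with }P\text{ on }V\}$ lies in $X$, within $\sqrt{2\eta}$ of $\mu_X(P)$.*

*Proof.* If $P'$ and $P''$ agree on $V$, then $|f_{P'}-f_{P''}|\le2\eta$ on $X$. Let $y'$ and $y''$ be their minimizers on $X$. By strong convexity, both $f_{P'}(y'')-f_{P'}(y')$ and $f_{P''}(y')-f_{P''}(y'')$ are at least $d(y',y'')^2$. Their sum is at most $4\eta$, so the set has diameter at most $\sqrt{2\eta}$. Its circumradius is no larger, and its circumcenter lies in its closed convex hull. ∎

*Proof of Theorem 5.2.*

(1) **One pass:** Let $\eta=\varepsilon^2/2$. Cover $B$ by open balls of radius $\eta/(16R)$, centered at a set $\mathcal N\subset B$. A volume comparison allows $\log|\mathcal N|=O(n(R+\log(R/\varepsilon)))$. Let $(\psi_w)_{w\in\mathcal N}$ be a subordinate continuous partition of unity.

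Let $J$ be a Johnson–Lindenstrauss map of accuracy $\eta/2$ for the vectors $a(w)$ and $b(w)$. Put $\phi(x)=\sum_w\psi_w(x)Ja(w)$. On $B$, the function $d^2$ is $4R$-Lipschitz in each argument. So if $w'\in\mathcal N$ is nearest to $y$, then $|\langle\phi(x),Jb(w')\rangle-d(x,y)^2|\le\eta$ for all $x\in B$. The coordinates of $\phi$ therefore span a space that $\eta$-resolves $B$, and Lemma B.2 applies.

(2) **Equivariant passes:** Take $\phi$ as above for tolerance $\varepsilon'=\varepsilon/(1+2R)$. Maintain a frame of $i$ vectors, initially empty, and use orthonormal coordinates extending it.

For $i<n$, let $x^\flat$ be obtained by rotating the last $n-i$ coordinates of $x$ onto the positive $(i+1)$-th axis. For $i=n$, let $x^\flat=x$. This map preserves distances to points of $F_i$. Hence the features $\phi(x^\flat)$ depend only on the frame, and their span resolves $F_i\cap B$ to the same accuracy.

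One pass now finds $\hat y\in F_i\cap B$ within $\varepsilon'$ of the minimizer of $f_P$ on $F_i$. (That minimizer lies in $B$, since radial projection onto $B$ preserves $F_i$ and does not increase $f_P$.) A second pass computes $\nabla f_P(\hat y)$.

If this gradient is tangent to $F_i$, the Hessian bound gives $\|\nabla f_P(\hat y)\|\le(2+4R)\varepsilon'$. Then $d(\hat y,\mu)\le\varepsilon$ by (1), and we keep $\hat y$. Otherwise we append the normalized normal component of the gradient to the frame. All these steps are equivariant, and the frame can grow at most $n$ times. ∎

### B.2 An Invariant Sketch of Optimal Size

From here to the end of Appendix B, $C$ denotes constants that depend only on $n$.

**Lemma B.3.** *Let $2\le q\le n$, $0\le\tau\le R$ and $0<\eta\le1$. There is a $G_{n-q}$-invariant space $V\subset C(B)$, of dimension at most $(R/\eta)^Ce^{(q-2)\tau}$, that $\eta$-resolves $X=\{y\in B:d(y,F_{n-q})\le\tau\}$.*

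*Proof.*

(1) **Expanding in harmonics:** Write the spatial coordinates of $x$ as $(x',\zeta u)$, with $\zeta\ge0$ and $u\in S^{q-1}$. Put $\bar x=(x',\zeta)$, and similarly describe $y$ by $(\bar y,v)$. Choose $Y_\lambda\in\mathcal H_\lambda$ with $\int Y_\lambda^2\,d\sigma=D_\lambda$, and define

$$\alpha_\lambda(\bar x)=\int a(\bar x,u)Y_\lambda(u)\,d\sigma(u),\qquad\beta_\lambda(\bar y)=\int b(\bar y,v)Y_\lambda(v)\,d\sigma(v).$$

By the Funk–Hecke formula, the coefficient of $Z_\lambda$ in a continuous kernel $\kappa(u\cdot v)$ is

$$D_\lambda\int\kappa(u\cdot v)Z_\lambda(u\cdot v)\,d\sigma(u)=\iint\kappa(u\cdot v)Y_\lambda(u)Y_\lambda(v)\,d\sigma(u)\,d\sigma(v).$$

Lemma B.1 therefore gives the expansion

$$d(x,y)^2=\sum_{\lambda\ge0}\langle\alpha_\lambda(\bar x),\beta_\lambda(\bar y)\rangle Z_\lambda(u\cdot v).\tag{7}$$

It also shows that $\|\alpha_\lambda(\bar x)\|^2=\|\beta_\lambda(\bar x)\|^2$ is the coefficient of $Z_\lambda$ in $(c_r-\ell)^2$. Here $\ell=2\operatorname{arsinh}(\zeta t/2)$, with $t=\|u-v\|$, is the distance between $(\bar x,u)$ and $(\bar x,v)$.

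(2) **Bounding the coefficients:** We claim that, on the ball of radius $2R$ and for $\lambda\ge1$,

$$\|\alpha_\lambda(\bar x)\|^2=\|\beta_\lambda(\bar x)\|^2\le C\min\{R^2/\lambda,\ R\zeta/\lambda^2\}.\tag{8}$$

Fix $v$ and differentiate in $u$ along the sphere. For $1\le i\le2q$, we have $|s^i\operatorname{arsinh}^{(i)}(s)|\le C\min(1,s)$ and $\|\nabla^it\|\le Ct^{1-i}$. Also $\ell\le\min(4R,\zeta t)$. By the chain and product rules, the function $\kappa=(c_r-\ell)^2-c_r^2$ satisfies

$$\|\nabla^i\kappa\|\le Mt^{\gamma-i}\qquad(0\le i\le2q),$$

both for $(M,\gamma)=(CR^2,0)$ and for $(M,\gamma)=(CR\zeta,1)$.

Take a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Split $\kappa=\kappa_1+\kappa_2$ with $\kappa_1=\chi(\lambda t)\kappa$. Integrating in polar coordinates about $v$ gives

$$\int|\kappa_1|\,d\sigma\le CM\lambda^{1-q-\gamma},\qquad\int|\Delta^q\kappa_2|\,d\sigma\le CM\lambda^{2q}\lambda^{1-q-\gamma}.$$

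Since $\Delta$ is self-adjoint and its eigenvalue on $Z_\lambda$ has modulus at least $\lambda^2$, we obtain $|\int\kappa Z_\lambda\,d\sigma|\le CM\lambda^{1-q-\gamma}$. Multiplying by $D_\lambda\le C\lambda^{q-2}$ proves (8). In particular, (7) converges uniformly in $u$ and $v$, so it holds pointwise.

(3) **Discretizing and truncating:** Cover the set of $\bar x$, for $x\in B$, by cells of the cubic lattice of spacing $\eta/(100nR)$ in the half-space $\zeta\ge0$. Let $\mathcal N$ be the set of vertices of the cells that meet this set, and let $\psi_w$ be their multilinear hat functions. Then $\log|\mathcal N|\le CR/\eta$. Replacing $\bar x$ and $\bar y$ by vertices of their cells changes $d(x,y)^2$ by at most $\eta/4$.

If $y\in X$, the vertices of its cell have $\zeta\le\sinh\tau+1\le e^\tau$. At such vertices, (8) bounds the $\lambda$-th term of (7) by $CR^{3/2}e^{\tau/2}\lambda^{-3/2}$. Truncating at degree $k=\lceil CR^3e^\tau/\eta^2\rceil$ therefore costs at most $\eta/4$.

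(4) **Sampling the degrees:** We sample terms of the expansion, as Kar and Karnick (2012) do for Maclaurin series. Let

$$\Lambda=\sum_{\lambda=0}^k\frac1{\lambda+1}\le CR/\eta,\qquad p_\lambda=\frac1{(\lambda+1)\Lambda}.$$

By (8), and by Lemma B.1 when $\lambda=0$, the vectors $\tilde\alpha_\lambda=\alpha_\lambda/\sqrt{p_\lambda}$ and $\tilde\beta_\lambda=\beta_\lambda/\sqrt{p_\lambda}$ have squared norm at most $CR^2\Lambda$. Draw $\lambda_1,\dots,\lambda_I$ independently from $p$. For $w,w'\in\mathcal N$, the expectation of

$$\frac1I\sum_{i=1}^I\langle\tilde\alpha_{\lambda_i}(w),\tilde\beta_{\lambda_i}(w')\rangle Z_{\lambda_i}(\cos\theta)$$

is the truncated series.

The deviation from this expectation is a trigonometric polynomial of degree at most $k$ in $\theta$. By Bernstein's inequality, its sup norm is at most twice its largest modulus at $7k$ equally spaced angles. Hoeffding's inequality and a union bound over $7k|\mathcal N|^2$ events give a sample, with $I\le(R/\eta)^C$, for which every deviation is at most $\eta/4$.

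Fix this sample. Choose a Johnson–Lindenstrauss map $J$ of accuracy $\eta/4$ for all the vectors $\tilde\alpha_{\lambda_i}(w)$ and $\tilde\beta_{\lambda_i}(w)$. It needs $I'\le(R/\eta)^C$ dimensions.

(5) **The feature space:** Let $V$ be spanned by the functions

$$x\mapsto\sum_{w\in\mathcal N}\psi_w(\bar x)\,\big(J\tilde\alpha_{\lambda_i}(w)\big)_c\,Y(u),\qquad i\le I,\quad c\le I',\quad Y\in\mathcal H_{\lambda_i}.$$

These functions are well defined and continuous at $\zeta=0$, because $\alpha_\lambda$ vanishes there for $\lambda\ge1$. The space is $G_{n-q}$-invariant, and its dimension is at most $II'D_k\le(R/\eta)^Ce^{(q-2)\tau}$. The four errors of $\eta/4$ in steps (3) and (4) add up to show that it $\eta$-resolves $X$. ∎

### B.3 Analysis of Algorithm 1

**Lemma B.4.** *For every nonempty closed convex set $X\subseteq B$, we have $d(\mu_X,\mu)\le d(\mu,X)+\log(2\pi R)$.*

*Proof.* Let $p$ be the projection of $\mu$ onto $X$, and let $\ell=d(\mu_X,p)$. It suffices to show $\ell\le\log(2\pi R)$, so assume $\ell\ge1$. Then $p\ne\mu$.

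The triangle $\mu_X,p,\mu$ has angle at least $\pi/2$ at $p$. Hence $d(\mu_X,\mu)\ge\ell$. Moreover, its angle $\vartheta$ at $\mu_X$ is at most the angle of parallelism for distance $\ell$, so

$$\vartheta\le\arcsin(1/\cosh\ell)\le\frac{\pi}{2\cosh\ell}.$$

At $\mu_X$, the derivative of $f_P$ in the unit direction of $p$ is nonnegative. By (1), its derivative in the unit direction of $\mu$ is at most $-2\ell$. Since $\|\nabla f_P\|\le4R$ on $B$, we get $2\ell\le4R\vartheta$. Thus $\ell\cosh\ell\le\pi R$, and so $e^\ell\le2\pi R$. ∎

*Proof of the upper bounds in Theorem 5.1.*

(1) **Equivariance:** Two coordinate systems extending the same frame differ by an element of $G_{n-q}$. So $V$ and $X$ depend only on the frame, and they rotate with it. Circumcenters and Gram–Schmidt commute with rotations, so every pass is equivariant. By Lemma B.2, every pass also has $d(\hat y,\mu_X)\le\varepsilon$.

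(2) **Early termination:** Suppose $\hat y\in F$ in some pass. Then $d(\mu_X,F)\le\varepsilon<\tau_q$, so $\mu_X$ is a local minimizer of $f_P$ on $B$ and equals $\mu$. All later passes repeat this one, and the final error is at most $\varepsilon$. We may therefore assume that pass $j$ has $q=n-j+1$.

(3) **Progress:** The projection of $\mu$ onto $F$ lies in $B$, so $d(\mu,X)\le(d(\mu,F)-\tau_q)_+$. Lemma B.4 gives

$$d(\hat y,\mu)\le(d(\mu,F)-\tau_q)_++\log(2\pi R)+1.$$

The first subspace is $\{o\}$, and each later one contains the preceding $\hat y$. After $T\le n-2$ passes, the error is therefore at most

$$\Big(R-\sum_{j=1}^T\tau_{n-j+1}\Big)_++T\big(\log(2\pi R)+1\big).$$

(4) **Choice of radii:** Take $\varepsilon=1/2$. For $q\ge3$, take

$$\tau_q=\min\Big\{R,\ \frac{\log m-C\log(8R)}{q-2}\Big\},$$

with $C$ from Lemma B.3. The width is then at most $m$, and the error is at most $(R-h_T\log m)_++O_n(\log R)$. If some $\tau_q$ is below $1$, then $\log m=O_n(\log R)$, and the constant output $o$ already meets this bound.

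For $T=n-1$, take $\tau_q=1$ for $q\ge3$. The last pass has $q=2$ and $X=B$, so its error is at most $\varepsilon$. Every pass has width at most $(R/\varepsilon)^C$. ∎

## C. Convergence Rate of the Solver of Lou et al.

(1) **Fixed point:** The map $\Phi$ sends $B$ into the convex hull of the data, hence into $B$. The tangential component at $y$ of $x\,d(x,y)/\sinh d(x,y)$ is $\log_yx$. Since $\int\log_\mu x\,dP=0$, we have $\Phi(\mu)=\mu$.

(2) **Contraction:** Let the data be $x^{(l)}$, with weights $w_l$, and let $y$ move at unit speed in $B$. Put $d_l=d(x^{(l)},y)$ and $c_l=w_ld_l/\sinh d_l$. The function $\coth t-1/t$ is increasing, so

$$|\dot c_l|\le\Big(\coth2R-\frac1{2R}\Big)c_l.$$

Let $r_l=d(x^{(l)},\Phi(y))\le2R$. The Lorentzian norm of $\sum_lc_lx^{(l)}$ is $\sum_lc_l\cosh r_l$. The tangential component of $x^{(l)}$ at $\Phi(y)$ has norm $\sinh r_l$. Therefore

$$\|\dot\Phi\|\le\frac{\sum_l|\dot c_l|\sinh r_l}{\sum_lc_l\cosh r_l}\le\Big(\coth2R-\frac1{2R}\Big)\tanh2R=1-\frac{\tanh2R}{2R}\le1-\frac1{3R}.$$

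Since $B$ is convex and $d(o,\mu)\le R$, we conclude that $d(y_T,\mu)\le Re^{-T/(3R)}$. ∎
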